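# When Rank Reduction Improves L1-Norm PCA: An Optimal Window for the Rank and a Discontinuous Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reduced-rank L1-PCA (RR L1-PCA) maximizes the L1-norm metric inside the span of the top $d$ singular vectors of a $D\times N$ data matrix. It has been analyzed as an approximation to L1-PCA. We ask when it is the better estimator. We consider Gaussian data with $D/N\to\gamma$ and a fixed number of equal spikes of strength $\beta>\sqrt\gamma$, corrupted by $o(N)$ deterministic outliers of total norm $o(N)$. If the signal subspace is uniformly random, RR L1-PCA attains the optimal subspace error against all such outliers if and only if $d=\Omega(\sqrt N)$ and $d=o(N)$. Exact L1-PCA is strictly worse, and standard PCA can fail completely. If the outliers may depend on the signal subspace, a new transition appears for $d$ in the same window: the worst-case error is $1$ for $\beta<\gamma+3\sqrt\gamma$ and at most $4/5$ for $\beta>\gamma+3\sqrt\gamma$. Both results rest on a deterministic equivalent for the output of RR L1-PCA.**

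***Index Terms*—L1-norm, outliers, PCA, phase transition, rank reduction, spiked model.**

## I. Introduction

Principal-Component Analysis (PCA) is accurate in Gaussian noise, but a few large measurements can take it over. L1-PCA resists them by maximizing the sum of the absolute values of the projected data [2]–[4]. To lower its cost, Kamrani *et al.* [1] proposed RR L1-PCA, which first truncates the singular-value decomposition (SVD) of the data to rank $d$.

The guarantees in [1] bound how much of the L1-PCA metric the truncation loses, and they favor a large $d$. The experiments in [1] show something that no such bound can explain: the approximation often estimates the signal subspace *better* than the full-rank method. This raises a question that, to our knowledge, has not been studied. For which $d$, and against which outliers, does rank reduction improve L1-PCA?

We answer it asymptotically in the model of Section II, which has Gaussian signal and noise, equal spikes, and $o(N)$ outliers of total norm $o(N)$.

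1) For $d=o(N)$ above the effective rank of the signal and outliers, we describe the output through an explicit deterministic matrix (Theorem 1).
2) Against outliers that do not know the signal subspace, RR L1-PCA is optimal among all estimators exactly when $\sqrt N\lesssim d\ll N$. Exact L1-PCA is not optimal, and one step of the refinement suggested in [1] forfeits optimality (Theorem 2).
3) Against outliers that know the signal subspace, RR L1-PCA in this window has a discontinuous transition at $\beta=\gamma+3\sqrt\gamma$ (Theorem 3). Just below it, exact L1-PCA still recovers part of the signal (Proposition 1).

The efficiency of projection-pursuit PCA in fixed dimension was studied in [5], and projection pursuit on high-dimensional noise in [6]. For standard PCA, the threshold $\sqrt\gamma$ and the singular-vector overlaps are classical [7]–[9]. They were extended to rank $o(N)$ by Huang [10] and Shmalo [11]. The closest statistical result is that of Li, Li, and Yao [12]: randomly oriented contamination of finite rank leaves the signal eigenvectors asymptotically intact. Robust estimators built on other principles appear in [13], [14]. These works do not analyze L1-PCA after truncation.

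The subspace results of [11] concern singular values separated from the noise edge. Our problem also involves singular vectors at the edge, which cause the new transition. We treat both kinds by block bidiagonalization, a technique used for spiked models in [15].

Section II gives the model, Section III the deterministic equivalent, and Section IV the error bounds. Section V discusses two scenarios and Section VI concludes. All proofs are in the Appendix.

## II. Data Model and RR L1-PCA

Let $\mathbb S_{D,K}$ be the set of $D\times K$ matrices with orthonormal columns, called frames. We observe

$$X=Y+O,\qquad Y=\sqrt\beta\,AG+Z\in\mathbb R^{D\times N}. \tag{1}$$

Here $A\in\mathbb S_{D,K}$ spans the signal subspace, and $G$ and $Z$ have independent standard normal entries, independent of $A$. We fix $K$ and $\beta$ and let $D/N\to\gamma\in(0,\infty)$. Throughout, $\beta>\sqrt\gamma$, and

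$$s=\sqrt\gamma,\quad b=(1+s)^2,\quad \lambda_*=(1+\beta)\Big(1+\frac\gamma\beta\Big),\quad e_*=\frac{\gamma(1+\beta)}{\beta(\beta+\gamma)}.$$

A deterministic sequence $O=O_N$ is *admissible* if it has $m=o(N)$ nonzero columns and the sum $\|O\|_{2,1}$ of its column norms is $o(N)$. Such outliers change the L1-PCA metric, which has order $N$, by $o(N)$. Their rank may grow, and their energy may far exceed that of the signal.

Let $K\le d\le\min\{D,N\}$, and let $\mathcal E_d$ be the span of the top $d$ left singular vectors of $X$. RR L1-PCA [1, Lemma 1] returns

$$Q_d\in\operatorname{argmax}\{\|X^\top Q\|_1:\ Q\in\mathbb S_{D,K},\ \operatorname{span}(Q)\subseteq\mathcal E_d\}, \tag{2}$$

with any measurable tie-breaking rule. The choice $d=K$ gives the PCA subspace, and $d=\min\{D,N\}$ gives exact L1-PCA. A *refinement step* [1], [4] replaces $Q$ by the polar factor of $X\operatorname{sgn}(X^\top Q)$. It never decreases the metric.

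We use the subspace error of [1],

$$\mathrm{SE}(Q)=\tfrac1{2K}\|AA^\top-QQ^\top\|_F^2=1-\tfrac1K\|A^\top Q\|_F^2 .$$

PCA of the outlier-free matrix $Y$ has limiting error $e_*$ [8], [9]. We define two risks.

- The *blind* risk $\mathcal R_{\rm b}$ is the supremum of $\limsup_N\mathbb E\,\mathrm{SE}$ over admissible $O$, with $A$ uniformly random.
- The *informed* risk $\mathcal R_{\rm i}$ is the supremum over deterministic sequences $A$ and admissible $O$ together.

A bar denotes division by $\sqrt N$, and $\|\cdot\|$ is the Euclidean or operator norm. For random scalars, vectors, and matrices, $o(1)$ means that the norm tends to zero in probability. The eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in decreasing order.

## III. What RR L1-PCA Computes

Let $\Pi$ be the coordinate projector onto the $N-m$ uncorrupted columns, and let $S=\bar X\Pi\bar X^\top$ be their covariance. The estimator does not know $\Pi$. Even so, it performs PCA of $S$ inside $\mathcal E_d$.

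*Lemma 1:* Let $O$ be admissible and $d=o(N)$. Uniformly over unit vectors $q\in\mathcal E_d$,

$$\tfrac1N\|X^\top q\|_1=\sqrt{2/\pi}\,\sqrt{q^\top Sq}+o(1). \tag{3}$$

Moreover, $Q_d$ maximizes $\operatorname{Tr}(Q^\top SQ)$ over frames in $\mathcal E_d$, up to $o(1)$.

It remains to understand $S$ on the corrupted subspace $\mathcal E_d$. For $\tau\in[0,\infty]$, define the continuous functions

$$t=\frac{s}{\max\{\tau,s\}},\qquad \phi=1+st,\qquad c=\sqrt{\frac{1-t^2}{\phi}},\qquad \psi=\phi c .$$

Then define the $D\times D$ matrices

$$T=\beta AA^\top+\bar O\bar O^\top,\qquad H=\phi(T)^2+\beta\,\psi(T)AA^\top\psi(T). \tag{4}$$

Let $r_O$ be the number of singular values of $\bar O$ that exceed $\gamma^{1/4}$.

*Theorem 1:* Let $O$ be admissible and $2K+r_O\le d=o(N)$. There is a random $W\in\mathbb S_{D,K}$ such that

$$\operatorname{Tr}(W^\top HW)=\sum_{i=1}^K\lambda_i(H)-o(1),\qquad A^\top Q_d=A^\top c(T)W+o(1).$$

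When $H$ has a gap after its $K$-th eigenvalue, this determines the error from $A$ and $O$ alone. Since $\|O\|_*\le\|O\|_{2,1}$, admissible outliers have $r_O=o(\sqrt N)$. Hence the theorem applies to all of them when $d$ lies in the *window*

$$\liminf d/\sqrt N>0,\qquad d/N\to0. \tag{5}$$

## IV. Bounds on the Estimation Error

### A. Blind Outliers

*Theorem 2:* Let $A$ be uniformly random.

(i) For every admissible $O$ and every estimator, even one that is given $O$, $\liminf\mathbb E\,\mathrm{SE}\ge e_*$.

(ii) If $O$ is admissible and $2K+r_O\le d=o(N)$, then $\mathrm{SE}(Q_d)=e_*+o(1)$.

(iii) RR L1-PCA has $\mathcal R_{\rm b}=e_*$ if and only if (5) holds. If $\liminf d/\sqrt N=0$, then $\mathcal R_{\rm b}=1$.

(iv) For every admissible $O$, exact L1-PCA satisfies

$$\liminf\mathbb E\,\mathrm{SE}\ \ge\ e_*+(1-e_*)\frac{2}{\pi b}\Big(\sqrt{\lambda_*+(\tfrac\pi2-1)\gamma}-\sqrt{\lambda_*}\Big)^2>e_*. \tag{6}$$

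The same bound holds when $Q_d$, with $d$ in the window, is followed by one or more refinement steps.

Part (i) is essentially the known Bayes optimality of PCA (cf. [16]). We derive it from an identity that also gives (iv). By (ii), a constant $d$ is optimal when $r_O$ is bounded, and the algorithm of [2] then solves (2) in polynomial time.

### B. Informed Outliers

Regard $\phi,c,\psi$ as functions of $t\in(0,1]$. Let $\mathcal M$ be the set of finitely supported probability measures $\nu$ on $(0,1]$ with $\int t\,d\nu\le s/\beta$. For $\beta>\gamma+3s$ and $\nu\in\mathcal M$, define $\mu>b$ and $\omega(\nu)$ by

$$\beta\int\frac{\psi^2\,d\nu}{\mu-\phi^2}=1,\qquad \omega(\nu)=\Big(\int\frac{c\psi\,d\nu}{\mu-\phi^2}\Big)^2\Big/\int\frac{\psi^2\,d\nu}{(\mu-\phi^2)^2}. \tag{7}$$

The proof below shows that $\mu$ exists and is unique.

*Theorem 3:* Let $d$ lie in the window (5).

(i) If $\beta<\gamma+3\sqrt\gamma$, then RR L1-PCA has $\mathcal R_{\rm i}=1$. This is attained with only $K$ outliers.

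(ii) If $\beta>\gamma+3\sqrt\gamma$, then $\mathcal R_{\rm i}=1-\inf_{\nu\in\mathcal M}\omega(\nu)$, and

$$\frac s\beta\le\mathcal R_{\rm i}\le\min\Big\{\frac45,\ \Big(\sqrt{\frac s\beta}+\frac{2s\sqrt{1+\beta}}{\beta}\Big)^2\Big\}. \tag{8}$$

The risk therefore jumps by at least $1/5$ at the threshold, whereas the classical transition at $\sqrt\gamma$ is continuous. For fixed $\beta$ and $\gamma\to0$, (8) gives $\mathcal R_{\rm i}\sim\sqrt\gamma/\beta$, while $e_*$ has order $\gamma$. This loss is caused by the rank reduction.

*Proposition 1:* Exact L1-PCA has $\mathcal R_{\rm i}\le2\pi\gamma(1+\beta)/\beta^2$. It has $\mathcal R_{\rm i}<1$ whenever $\beta\ge\sqrt{2\pi\gamma}+(\frac\pi2-1)\gamma$.

The last quantity is smaller than $\gamma+3\sqrt\gamma$ for every $\gamma$. Table I summarizes the comparison.

**TABLE I. Limiting risks in model (1)**

| Method | Blind risk | Informed risk |
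|---|---|---|
| $d=o(\sqrt N)$, including PCA | $1$ | $1$ |
| $d$ in the window (5) | $e_*$ (optimal) | $1$ below $\gamma+3\sqrt\gamma$; in $[\sqrt\gamma/\beta,\,4/5]$ above |
| Exact L1-PCA | $>e_*$ | $\le2\pi\gamma(1+\beta)/\beta^2$ |

## V. Illustrative Scenarios

*Scenario 1:* Let $K=1$, and place one very large outlier at angle $\vartheta$ from the signal. The SVD takes the outlier as its first direction. The rest of the signal has strength $\beta\sin^2\vartheta$, and it disappears into the noise when $\sin^2\vartheta=s/\beta$. The L1 step must then choose between the outlier direction, whose clean variance is $1+\beta-s$, and noise directions of variance $b$. The noise wins when $\beta<\gamma+3s$. Theorem 3 shows that no admissible outliers push this threshold higher.

*Scenario 2:* Let $\gamma=1/4$, the aspect ratio of the first subspace-estimation study in [1], and let $\beta=1.5$. Against blind outliers, RR L1-PCA in the window attains the optimal error $5/21$, and exact L1-PCA does not. Against informed outliers, its risk is $1$ because $1.5<1.75$. Exact L1-PCA has risk below $1$ because $1.5>1.40$.

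## VI. Conclusion

In model (1), rank reduction turns L1-PCA into an optimal estimator against blind outliers precisely when $\sqrt N\lesssim d\ll N$. It also creates a weakness to outliers aimed at the signal, with threshold $\gamma+3\sqrt\gamma$. We have not settled the critical value of $\beta$ itself, the limiting error of exact L1-PCA, or non-Gaussian data. We also give no polynomial-time solver for (2) when $d$ grows.

## Appendix

We use four standard facts.

**(F1)** For $k\le p$, the singular values of a $p\times k$ standard Gaussian matrix lie within $\sqrt k+O_P(1)$ of $\sqrt p$ [17]. With the Marchenko–Pastur law, this gives $\sigma_j(\bar Z)=1+s+o(1)$ for $j=o(N)$. Also, $\|\bar Y\|=O_P(1)$.

**(F2)** (Dvoretzky–Milman [17].) On a uniformly random subspace of $\mathbb R^n$ of dimension $o(n)$, $\|x\|_1=(1+o(1))\sqrt{2n/\pi}\,\|x\|$ uniformly.

**(F3)** (Sudakov–Fernique [18].) Let $(q,v)$ range over a set on which $\|q\|=r_1$ and $\|v\|=r_2$, and let $f$ be deterministic. For independent standard Gaussian vectors $g,h$,

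$$\mathbb E\sup[f(q,v)+q^\top Zv]\le\mathbb E\sup[f(q,v)+r_2g^\top q+r_1h^\top v].$$

By Gaussian concentration, the left supremum has fluctuations $O_P(r_1r_2)$.

**(F4)** Let $g$ be continuous on $[0,\infty]$. If $B,B'\succeq0$ and $B-B'=o(1)$, then $g(B)-g(B')=o(1)$. If $C-C'=o(1)$, then $g(CC^\top)-g(C'C'^\top)=o(1)$. Indeed, the resolvent identity gives such continuity for $x\mapsto(x\pm\mathrm i)^{-1}$ on symmetric matrices, and Stone–Weierstrass extends it to functions vanishing at infinity. For the second claim, apply this to the symmetric dilations of $C$ and $C'$.

### A. Proof of Lemma 1

The corrupted columns contribute at most $\|O\|_{2,1}+\sqrt m\|Y\|=o(N)$ to $\|X^\top q\|_1$.

Let $Y_{\rm c}$ hold the other $N-m$ columns. Multiplying $Y_{\rm c}$ on the right by an independent uniform orthogonal matrix preserves the law of $X$. It leaves $XX^\top$, $\mathcal E_d$, and $S$ unchanged. Thus $Y_{\rm c}^\top\mathcal E_d$ is a uniformly random subspace of dimension at most $d$, and (F2) gives (3).

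For a frame $Q$ with columns $q_k$,

$$\sum_k(q_k^\top Sq_k)^{1/2}\le(K\operatorname{Tr}Q^\top SQ)^{1/2}.$$

Equality holds after a rotation of $Q$ within its span, because every symmetric matrix is orthogonally similar to one with constant diagonal. This proves the second claim. ∎

### B. Proof of Theorem 1

Condition on $A$ and $G$. Put $M=\sqrt\beta A\bar G+\bar O$ and $k=m+K$, so that $\bar X=M+\bar Z$. Let $P$ project onto the row space of $G\Pi$. We can write

$$M=L_0\operatorname{diag}(\sqrt{\tau_1},\dots,\sqrt{\tau_k})R_0^\top,\qquad R_0R_0^\top=I-\Pi+P,$$

with $L_0\in\mathbb S_{D,k}$, $R_0\in\mathbb S_{N,k}$, and $\operatorname{span}(A)\subseteq\operatorname{span}(L_0)$.

We have $\bar G\bar G^\top=I+o(1)$ and $\mathbb E\|\bar G\bar O^\top\|_F^2\le K\|O\|_{2,1}^2/N^2\to0$. Hence $MM^\top=T+o(1)$. By (F4), it suffices to prove the theorem with $MM^\top$ in place of $T$. In this subsection, $T$ denotes $MM^\top$.

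*Lemma 2:* There are blocks $L_1,L_2,\dots$ and $R_1,R_2,\dots$, each with $k$ columns, such that $[L_0,L_1,\dots]$ and $[R_0,R_1,\dots]$ have orthonormal columns and, for every fixed $i\ge0$,

$$\bar ZR_i=L_{i-1}+sL_{i+1}+o(1),\qquad \bar Z^\top L_i=sR_{i-1}+R_{i+1}+o(1). \tag{9}$$

Here $L_{-1}=R_{-1}=0$. Moreover, suppose that $\|q\|,\|v\|\le1$ and

$$\bar Xv=\sqrt b\,q+o(1),\qquad\bar X^\top q=\sqrt b\,v+o(1).$$

Then $L_0^\top q=o(1)$, $R_0^\top v=o(1)$, and $\bar Zv=\sqrt b\,q+o(1)$.

*Proof:* Suppose that $ZR_j$ and $Z^\top L_j$ have been revealed for $j<i$, and that they determine the blocks up to index $i$. The compression of $Z$ to the orthogonal complements of the blocks of index below $i$ is still standard Gaussian.

By (F1), $L_i^\top\bar ZR_i=o(1)$. The part of $\bar ZR_i$ orthogonal to $L_0,\dots,L_i$ has all singular values $s+o(1)$. The part of $\bar Z^\top L_i$ orthogonal to $R_0,\dots,R_i$ has all singular values $1+o(1)$. Let $L_{i+1}$ and $R_{i+1}$ be their polar factors. The components along earlier blocks are given by the earlier instances of (9). This proves (9).

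Now put $q_i=L_i^\top q$ and $v_i=R_i^\top v$. For $i\ge1$, we have $MR_i=0$ and $M^\top L_i=0$, so

$$\sqrt b\,q_i=sv_{i-1}+v_{i+1}+o(1),\qquad \sqrt b\,v_i=q_{i-1}+sq_{i+1}+o(1).$$

Since $b=1+2s+s^2$, substitution gives $q_{i+2}-2q_i+q_{i-2}=o(1)$ for $i\ge2$. Thus, for all fixed $i,j\ge0$,

$$q_{i+2j}=q_i+j(q_{i+2}-q_i)+o(1).$$

The $q_i$ are bounded and $j$ is arbitrary, so $q_{i+2}-q_i=o(1)$. Then $\sum_i\|q_i\|^2\le1$ forces $q_i=o(1)$. The same argument gives $v_i=o(1)$.

Finally, $\bar Zv-\sqrt b\,q=-Mv+o(1)$ lies within $o(1)$ of $\operatorname{span}(L_0)$. Its coordinates there are $v_1-\sqrt b\,q_0+o(1)=o(1)$. ∎

For $\tau>s$, put $\sigma(\tau)^2=(1+\tau)\phi(\tau)=b+(\tau-s)^2/\tau$, which increases with $\tau$.

*Lemma 3:* There is $\epsilon_N\to0$ for which the following holds. Let $\mathcal I=\{j:\tau_j>s+\epsilon_N\}$ and $\hat\Sigma=\operatorname{diag}(\sigma(\tau_j))_{j\in\mathcal I}$. There are $\hat U,\hat V$ with orthonormal columns and a matrix $\Xi$ such that

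$$\bar X=\hat U\hat\Sigma\hat V^\top+\Xi+o(1),\qquad \hat U^\top\Xi=0,\quad\Xi\hat V=0,\quad\|\Xi\|\le\sqrt b. \tag{10}$$

Uniformly over $\|y\|\le1$, with $w_y=\sum_{j\in\mathcal I}y_j[L_0]_{:,j}$,

$$L_0L_0^\top\hat Uy=c(T)w_y+o(1), \tag{11}$$

$$R_0R_0^\top\hat V\hat\Sigma y=M^\top\psi(T)w_y+o(1), \tag{12}$$

$$\|(I-R_0R_0^\top)\hat V\hat\Sigma y\|^2=\|\phi(T)w_y\|^2+o(1). \tag{13}$$

*Proof:* First fix $\epsilon>0$ in place of $\epsilon_N$. For $j\in\mathcal I$, evaluate $t,\phi,c,\sigma$ at $\tau_j$ and put $\theta=\sqrt{\tau_j}$. Define

$$x_{2i}=ct^i,\quad x_{2i+1}=\frac s\theta ct^i,\quad z_0=\frac{\theta\psi}\sigma,\quad z_{i+1}=\frac{\phi x_i}{\sigma}.$$

Both sequences have unit norm and are multiplied by $t$ every two steps. Substitution gives, for $i\ge1$,

$$\sigma x_0=\theta z_0+z_1,\qquad \sigma x_i=sz_{i-1}+z_{i+1},$$

$$\sigma z_0=\theta x_0+sx_1,\qquad \sigma z_i=x_{i-1}+sx_{i+1}.$$

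Let the $j$-th columns of $\hat U$ and $\hat V$ be $\sum_{i<2\ell}x_i[L_i]_{:,j}$ and $\sum_{i<2\ell}z_i[R_i]_{:,j}$, each divided by $\sqrt{1-t^{2\ell}}$. These columns are orthonormal.

By (9), the residuals $\bar X\hat V-\hat U\hat\Sigma$ and $\bar X^\top\hat U-\hat V\hat\Sigma$ consist of $O(\ell)$ terms of size $o(1)$ and boundary terms of size $O((1+\epsilon/s)^{1-\ell})$. Both residuals are $o(1)$ if $\ell\to\infty$ slowly enough. The formulas for $x_0$, $z_0$, and $z_{i+1}$ give (11)–(13). In (12), the normalization costs only $O(\theta t^{2\ell})=O(t^{2\ell-1/2})$.

It remains to bound $\Xi=(I-\hat U\hat U^\top)\bar X(I-\hat V\hat V^\top)$. Lower every $\tau_j\in(s,s+\epsilon]$ to $s$. The resulting matrix $X'$ is within $O(\epsilon)$ of $\bar X$ and has the same residuals. It differs by rank $|\mathcal I|$ from $\bar Z+M'$, where $\|M'\|\le\sqrt s$ and $M'$ acts between the spans of $R_0$ and $L_0$.

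Apply (F3) to unit vectors $q,v$, with $\alpha=\|L_0^\top q\|$ and $\alpha'=\|R_0^\top v\|$. Since $k=o(N)$,

$$\|\bar Z+M'\|\le\max_{\alpha,\alpha'}\Big[\sqrt s\,\alpha\alpha'+s\sqrt{1-\alpha^2}+\sqrt{1-\alpha'^2}\Big]+o(1)\le1+s+o(1).$$

The last step uses $2\sqrt s\,\alpha\alpha'\le s\alpha^2+\alpha'^2$. Hence $\sigma_{|\mathcal I|+1}(X')\le\sqrt b+o(1)$.

The block $\hat\Sigma$ already supplies $|\mathcal I|$ singular values of at least $\sigma(s+\epsilon)>\sqrt b$. The complementary block of $X'$ therefore has norm at most $\sqrt b+o(1)$, and $\|\Xi\|\le\sqrt b+O(\epsilon)+o(1)$. Let $\epsilon\to0$ slowly, and rescale $\Xi$ by $1-o(1)$. ∎

We now prove the theorem. Weyl's inequality gives $|\mathcal I|\le K+r_O\le d-K$. By (10) and (F1),

$$\sigma_{d+1}(\bar X)\le\sqrt b+o(1),\qquad\sigma_d(\bar X)\ge\sigma_{d+k}(\bar Z)=\sqrt b-o(1). \tag{14}$$

Write a unit vector $q\in\mathcal E_d$ as $q=\hat Uy+q'$, with $q'\perp\hat U$. All estimates below are uniform in $q$.

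For $g(x)=(b-x)_+$, (14) gives $g(\bar X\bar X^\top)q=o(1)$. By (10) and (F4), this means $(bI-\Xi\Xi^\top)q'=o(1)$. Thus $q'$ and $v'=\Xi^\top q'/\sqrt b$ satisfy the hypotheses of Lemma 2, and $\|v'\|=\|q'\|+o(1)$.

Let $\iota$ embed the space of all such $q'$ isometrically into $\operatorname{span}(L_0)^\perp$. Then $w=\mathcal Jq:=w_y+\iota q'$ defines a linear isometry on $\mathcal E_d$. On $\operatorname{span}(L_0)^\perp$ we have $c(T)=\psi(T)=0$ and $\phi(T)^2=b$. By Lemma 2 and (11),

$$A^\top q=A^\top c(T)w+o(1). \tag{15}$$

Next, $\bar X^\top q=\hat V\hat\Sigma y+\sqrt b\,v'+o(1)$ and $\Pi=P+(I-R_0R_0^\top)$. Since $PM^\top=\sqrt\beta\,\Pi\bar G^\top A^\top$ and $\bar G\Pi\bar G^\top=I+o(1)$, Lemma 2 and (12) give

$$\|P\bar X^\top q\|^2=\beta\|A^\top\psi(T)w\|^2+o(1).$$

For the other part, $(I-R_0R_0^\top)\hat V\hat\Sigma y=(I-R_0R_0^\top)\bar Z^\top\hat Uy+o(1)$. By Lemma 2, its inner product with $v'$ is $\sqrt b\,q'^\top\hat Uy+o(1)=o(1)$. So (13) gives

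$$\|(I-R_0R_0^\top)\bar X^\top q\|^2=\|\phi(T)w_y\|^2+b\|q'\|^2+o(1).$$

Adding the two parts yields

$$q^\top Sq=w^\top Hw+o(1). \tag{16}$$

Finally, we show that compressing $H$ to $\mathcal J\mathcal E_d$ preserves its top $K$ eigenvalues. Fix $\delta>0$, and let $P_\delta$ be the spectral projector of $T$ on $(s+\delta,\infty)$. Then

$$H=bI+B+O(\sqrt\delta),\qquad B=P_\delta(H-bI)P_\delta.$$

Choose a continuous $g$ that vanishes on $[0,b+\kappa]$ for some $\kappa>0$ and equals $1$ from $\sigma(s+\delta)^2$ onward. For a unit vector $w_y$ in the range of $P_\delta$, (F4) gives $\hat Uy=g(\bar X\bar X^\top)\hat Uy+o(1)$. By (14), this vector is within $o(1)$ of $\mathcal E_d$.

Thus $\mathcal J\mathcal E_d$ contains the range of $P_\delta$ up to $o(1)$, and it has at least $K$ further dimensions. The top $K$ eigenvalues of $B$ and of its compression therefore agree up to $o(1)$. Let $\delta\to0$. By Lemma 1, (15), and (16), the frame $W=\mathcal JQ_d$ proves the theorem. ∎

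### C. Proof of Theorem 2

Let $u_1,\dots,u_D$ be the ordered eigenvectors of $YY^\top$, and put $U_K=[u_1,\dots,u_K]$. By [8], [9], or by Lemma 3 with $O=0$,

$$\sigma_i(\bar Y)^2\to\lambda_*,\quad\|A^\top u_i\|^2\to1-e_*\quad(i\le K),\qquad\sigma_{K+1}(\bar Y)^2\to b.$$

Lemma 2 then gives $A^\top u_{K+1}=o(1)$.

*Part (i).* The posterior density of $A$ given $Y$ is proportional to

$$\exp\Big(\frac{\beta}{2(1+\beta)}\sum_i\lambda_i(YY^\top)\|A^\top u_i\|^2\Big).$$

It is invariant under reflection along each $u_i$, so $\mathbb E[AA^\top\mid Y]=\sum_ip_iu_iu_i^\top$ with $p_i=\mathbb E[\|A^\top u_i\|^2\mid Y]$. Exchanging $u_i$ and $u_j$ in the posterior integral shows that $p_1\ge p_2\ge\cdots$.

We have $p_i\to1-e_*$ in mean for $i\le K$, and $\mathbb Ep_{K+1}\to0$. Every estimator is a function of $Y$ once $O$ is fixed. Hence

$$\mathbb E\,\mathrm{SE}(Q)=e_*+(1-e_*)\mathbb E\Delta(Q)+o(1),\qquad\Delta(Q):=1-\tfrac1K\|U_K^\top Q\|_F^2\ge0. \tag{17}$$

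*Part (ii).* The column space of $O$ has dimension $o(N)$, so $A$ is within $o(1)$ of a frame $A'$ orthogonal to it. By (F4), replacing $A$ by $A'$ changes $H$ and $c(T)$ by $o(1)$.

After this replacement, $H$ equals $\phi(\beta)^2+\beta\psi(\beta)^2=\lambda_*>b$ on $\operatorname{span}(A')$ and is at most $b$ on the complement. Theorem 1 gives $\mathrm{SE}(Q_d)=1-c(\beta)^2+o(1)=e_*+o(1)$.

*Parts (iii) and (iv).* Sufficiency of (5) follows from (ii).

Suppose that $d/\sqrt N\to0$ along a subsequence. Take $d$ orthogonal outliers of norm $\rho\sqrt N$, where $\rho=(\sqrt N/d)^{1/2}\to\infty$. They are admissible. Every unit vector in $\mathcal E_d$ is within $\|\bar Y\|/(\rho-\|\bar Y\|)=o(1)$ of their span, and $A$ is asymptotically orthogonal to that span. Thus $\mathrm{SE}(Q_d)\to1$.

The remaining claims compare two estimates of the metric. First, split each column of a frame $Q$ along $\operatorname{span}(U_K)$ and its complement. Apply (3), with $O=0$ and $d=K$, to the first part, and Cauchy–Schwarz to the second. This gives

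$$\frac{\|X^\top Q\|_1}{KN}\le\sqrt{2\lambda_*/\pi}+\sqrt{b\,\Delta(Q)}+o(1). \tag{18}$$

Second, the right singular vectors of $Y$ form a uniformly random frame, independent of the singular values. Let $V_K$ hold the first $K$ of them. Fix an orthogonal $K\times K$ matrix $\Gamma$, and put $B_\Gamma=\operatorname{sgn}(V_K\Gamma)$. The law of large numbers gives

$$V_K^\top\bar B_\Gamma=\sqrt{2/\pi}\,\Gamma+o(1),\qquad\bar B_\Gamma^\top\bar B_\Gamma=I+o(1).$$

Given $V_K$, the other right singular vectors are uniform in its complement. Let $Y_d$ be the rank-$d$ truncation of $Y$, and put $\zeta_d=\|\bar Y_d\|_F^2/N$. Concentration of quadratic forms on the sphere gives

$$\bar B_\Gamma^\top\bar Y_d^\top\bar Y_d\bar B_\Gamma=\big[\tfrac2\pi\lambda_*+(1-\tfrac2\pi)\zeta_d\big]I+o(1),$$

and therefore

$$\frac{\|Y_dB_\Gamma\|_*}{KN}=\sqrt{2/\pi}\,\sqrt{\lambda_*+(\tfrac\pi2-1)\zeta_d}+o(1). \tag{19}$$

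Here $\zeta_d\ge d/N-o(1)$, and $\zeta_d=\gamma+o(1)$ at full rank.

When $O=0$, the optimum in (2) is at least $\|Y_dB_\Gamma\|_*$, as the polar factor of $Y_dB_\Gamma$ shows. If $d/N$ stays away from zero along a subsequence, (18) and (19) keep $\Delta(Q_d)$ away from zero. Then (17) completes (iii).

At full rank, admissible outliers change the optimum by $o(N)$. The same three equations give (6).

For the refinement, (ii) and (17) give $Q_d=U_K\Gamma'+o(1)$ for a random orthogonal $\Gamma'$. Hence

$$\|X^\top Q_d-\sqrt{\lambda_*N}\,V_K\Gamma'\|_1=o(N).$$

Take $\Gamma$ within $\epsilon$ of $\Gamma'$ in a fixed finite net. For every net point, the entries of $\sqrt NV_K\Gamma$ have a standard normal limiting empirical law. So $B'=\operatorname{sgn}(X^\top Q_d)$ and $B_\Gamma$ differ in $O(\sqrt\epsilon N)+o(N)$ entries, and

$$\|XB'\|_*\ge\|YB_\Gamma\|_*-O(\epsilon^{1/4}N)-o(N).$$

Every refined iterate has metric at least $\|XB'\|_*$. Letting $\epsilon\to0$ and using (17)–(19) gives (6) again. ∎

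### D. Proof of Theorem 3

*Part (i) and the lower bound in (8).* Let $a_k$ be the columns of $A$, and let $a_1',\dots,a_K'$ be orthonormal and orthogonal to $A$. Take the $K$ outliers $N^{3/4}f_k$, where

$$f_k=\sqrt{1-s/\beta}\,a_k+\sqrt{s/\beta}\,a_k'.$$

In each plane $\operatorname{span}(a_k,a_k')$, one eigenvalue of $T$ diverges, with eigenvector tending to $f_k$. The other eigenvalue tends to $s$. Let $P_f$ project onto the span of the $f_k$. Then

$$c(T)=P_f+o(1),\qquad H=(1+\beta-s)P_f+b(I-P_f)+o(1).$$

If $\beta<\gamma+3s$, then $1+\beta-s<b$. Theorem 1 gives $P_fW=o(1)$, so $\mathrm{SE}(Q_d)\to1$. If $\beta>\gamma+3s$, then $W$ asymptotically spans the $f_k$, and $\mathrm{SE}(Q_d)\to s/\beta$.

*The formula in (ii).* Let $\beta>\gamma+3s$. Since $\psi^2=\phi(1-t^2)\ge1-t$, every $\nu\in\mathcal M$ satisfies

$$\beta\int\psi^2d\nu\ge\beta-s>b-1. \tag{20}$$

The left side of the first equation in (7) decreases to zero in $\mu>b$. By (20), it is at least $1$ at $\mu=1+\beta-s$. So the root exists, is unique, and satisfies $\mu\ge1+\beta-s$.

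Now let $O$ be admissible, and evaluate $t,\phi,c,\psi$ at $T$. For a unit vector $a\in\operatorname{span}(A)$, we have $T\succeq\beta aa^\top$, so $a^\top ta\le s\,a^\top T^\dagger a\le s/\beta$. The spectral measure $\nu_a$ of $t$ at $a$ thus belongs to $\mathcal M$.

From $H\succeq I+\beta\psi AA^\top\psi$ and (20), we obtain $\lambda_K(H)\ge1+\beta-s>b$. Also $\lambda_{K+1}(H)\le b$, because $\phi^2\preceq bI$. This gap and Theorem 1 give

$$\mathrm{SE}(Q_d)=\frac1K\sum_{k=1}^K\big(1-\|A^\top cw_k\|^2\big)+o(1), \tag{21}$$

where $w_1,\dots,w_K$ are the top unit eigenvectors of $H$.

Let $w$ be one of them, with eigenvalue $\mu$. Let $a$ be the normalization of $AA^\top\psi w$, which is nonzero because $\mu>b$. The eigenvalue equation shows that $w$ is proportional to $(\mu I-\phi^2)^{-1}\psi a$. Taking its inner product with $\psi a$ shows that $\mu$ solves (7) for $\nu_a$. Therefore

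$$\|A^\top cw\|^2\ge(a^\top cw)^2=\omega(\nu_a),$$

and $\mathcal R_{\rm i}\le1-\inf\omega$.

Conversely, let $\nu=\sum_l\pi_l\delta_{t_l}\in\mathcal M$. Choose orthonormal vectors $f_{kl}$, and set

$$a_k=\sum_l\sqrt{\pi_l}f_{kl},\qquad T=\sum_{k,l}\frac{s}{t_l}f_{kl}f_{kl}^\top.$$

The constraint defining $\mathcal M$ gives $T-\beta AA^\top\succeq0$. This difference equals $\bar O\bar O^\top$ for a bounded number of outliers of norm $O(\sqrt N)$, which are admissible. The matrix $H$ then splits into $K$ identical blocks and a multiple of the identity, and (21) tends to $1-\omega(\nu)$.

*The upper bounds in (8).* Put $e=1-\|A^\top cw\|^2$ and $x^2=s\,w^\top tc^2w$. We use three relations:

- $\psi=c+stc$;
- $\beta\|A^\top tcw\|^2\le w^\top Tt^2c^2w=x^2$;
- $x^2+\|tw\|^2=w^\top(I-c^2)w\le e$.

The first two give $\sqrt\beta\|A^\top\psi w\|\le\sqrt{\beta(1-e)}+sx$. Also, $\|\phi w\|\le1+s\|tw\|$. The third relation and the triangle inequality in $\mathbb R^2$ now give

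$$\sqrt{1+\beta-s}\le\sqrt\mu\le\sqrt{1+\beta(1-e)}+s\sqrt e\le\sqrt{\lambda_*}, \tag{22}$$

where the last step is Cauchy–Schwarz. It follows that $\beta e\le s+2s\sqrt{(1+\beta)e}$. Solving for $\sqrt e$ gives the second upper bound in (8).

For the first, put $h=(\mu-1)/(\mu-\phi^2)$ and integrate against $\nu_a$. We have

$$1\le h\le\frac{\mu-1}{\mu-b},\qquad\beta\int\psi^2h=\mu-1.$$

By (20), $\beta\int\psi^2(h-1)\le\mu-b$. Hence

$$\beta\int\psi^2h^2=\mu-1+\beta\int\psi^2h(h-1)\le2(\mu-1).$$

Also, $\int c\psi h\ge\int(1-t^2)\ge1-s/\beta$. Since $\mu\le\lambda_*$ by (22),

$$\omega(\nu_a)\ge\frac{(1-s/\beta)^2}{2(1+\gamma/\beta+\gamma/\beta^2)}.$$

The right side increases with $\beta$. At $\beta=s^2+3s$ it equals $(2+s)/(10+4s)\ge1/5$. With (21), this completes the proof. ∎

### E. Proof of Proposition 1

Fix $x\in\mathbb R^K$ with $\|x\|\le1$, and put $r=\sqrt{1-\|x\|^2}$. Consider unit vectors $q=Ax+z$ with $z\perp A$. Then

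$$\|Y^\top q\|_1=\max_{v\in\{\pm1\}^N}v^\top(Y^\top Ax+Z^\top z).$$

The vector $Y^\top Ax$ has independent $\mathcal N(0,(1+\beta)\|x\|^2)$ entries and is independent of $(I-AA^\top)Z$. Apply (F3) conditionally on it, and then average. Together with Gaussian concentration, this gives

$$\max_z\tfrac1N\|Y^\top q\|_1\le\sqrt{2/\pi}\sqrt{1+\beta\|x\|^2}+sr+o(1).$$

A finite net and $\|\bar Y\|=O_P(1)$ make this uniform in $x$.

Let $Q$ be the exact L1-PCA solution for $X$, and put $e=\mathrm{SE}(Q)$. Its metric on $Y$ is at least that of $U_K$, up to $o(N)$. By Lemma 1, the latter is $KN\sqrt{2\lambda_*/\pi}+o(N)$. Averaging over the columns of $Q$ and using concavity gives

$$\sqrt{\lambda_*}\le\sqrt{1+\beta(1-e)}+\sqrt{\pi\gamma e/2}+o(1). \tag{23}$$

Since $\lambda_*\ge1+\beta$, this implies $\beta e/(2\sqrt{1+\beta})\le\sqrt{\pi\gamma e/2}+o(1)$, which proves the first claim.

If $\beta\ge\sqrt{2\pi\gamma}+(\frac\pi2-1)\gamma$, then $\lambda_*>1+\beta+\gamma\ge(1+\sqrt{\pi\gamma/2})^2$. So (23) excludes a fixed neighborhood of $e=1$, which proves the second. ∎
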